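# Alterner les voisinages au lieu de les intersecter : prédiction minimax par plus proches voisins pour données spatiales

Claude

*Autonomous unpublished manuscript*

*Alternating neighbourhoods instead of intersecting them: minimax nearest neighbour prediction for spatial data*

**Résumé.** L'estimateur spatial des k plus proches voisins d'Ahmed, Attouch, Dabo-Niang et Diop utilise l'intersection de deux voisinages. Est-ce la bonne façon de les combiner pour prédire ? Nous étudions le modèle $Y_i=r(X_i)+\epsilon_i$ sur une grille de $n$ sites de $[0,1]^N$, $N\ge2$, avec $r$ höldérienne d'ordre $\beta\le1$ et un bruit gaussien de Matérn de régularité $\alpha<1$. Les risques sont conditionnels aux covariables. Pour toute configuration de celles-ci, nous déterminons l'ordre du risque minimax moyen, chaque site étant prédit à partir des autres. Un prédicteur sans paramètre de réglage l'atteint en alternant les deux voisinages. Sur un domaine fixe et pour $\alpha/N=\beta/d$, une garantie en un seul site coûte un facteur d'ordre $1$, $\log\log n$ ou $\log n$ dans les situations étudiées.

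**Mots-clés.** Prédiction spatiale, Plus proches voisins, Risque minimax, Cycles alternés.

**Abstract.** The spatial k-NN estimator of Ahmed, Attouch, Dabo-Niang and Diop averages the observations that are close to the target both in space and in the covariate. We ask whether this intersection is the right way to combine the two neighbourhoods for prediction. We study $Y_i=r(X_i)+\epsilon_i$ on a grid of $n$ sites in $[0,1]^N$, $N\ge2$, with $r$ Hölder of order $\beta\le1$ and Gaussian Matérn noise of smoothness $\alpha<1$. All risks are conditional on the covariates.

For every configuration of covariates, the minimax leave-one-out mean squared error has the order of the kriging error with $r$ known plus the nearest neighbour error with the noise known. A linear predictor without tuning parameters attains it by alternating the two kinds of neighbours. On a fixed domain, for bounded covariates with bounded pair densities, every average with nonnegative weights chosen from the design loses a power of $n$.

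We also find the cost of a guarantee at one typical site, on a fixed domain with $\alpha/N=\beta/d$. The root minimax error is multiplied by a factor of order $1$ for independent uniform covariates and $\log\log n$ for a randomly permuted grid. The factor is $\log n$ for both designs if only a bound on the variogram is known.

**Keywords.** Spatial prediction, nearest neighbours, minimax risk, alternating cycles.

## Presentation of the predictor and assumptions

Let $N\ge2$ and $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, with all ratios $n_l/n_k$ bounded by $C_0$. There are $n=n_1\cdots n_N\ge2$ sites, and site $i$ has normalized position $s_i=(i_1/n_1,\dots,i_N/n_N)$. We consider
$$Y_i=r(X_i)+\epsilon_i,\qquad X_i\in\mathbb R^d .$$
A *predictor* $\hat Y_i$ is a function of all the covariates and of $(Y_j)_{j\ne i}$. Risks are computed with the covariates held fixed. When the covariates are random, the noise is independent of them.

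Building on Dabo-Niang *et al.* (2016), Ahmed *et al.* [1] predict $Y_i$ by $\sum_{j\ne i}w_{ij}Y_j$, where
$$w_{ij}\propto K_1\big(\|s_i-s_j\|/h_i\big)\,K_2\big((X_i-X_j)/H_i\big)\tag{1}$$
and $h_i,H_i$ are nearest neighbour bandwidths; see also Ahmed *et al.* (2018). If all these weights vanish, we use the mean of the other responses. We call *convex rule* any linear predictor whose weights are nonnegative, sum to one and do not depend on the responses. This covers (1) whenever the numbers of neighbours are chosen from the sites and covariates.

The bound proved in [1] only improves as the spatial window widens, so it does not show what the spatial kernel gains. That kernel is useful for prediction when neighbouring noise values are close. We therefore replace the mixing conditions of [1] by conditions on the regularity of the noise.

**(H1)** $|r(x)-r(y)|\le L\|x-y\|^\beta$, with $L>0$ and $0<\beta\le1$.

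**(H2)** $\mathbb E(\epsilon_i-\epsilon_j)^2\le\tau^2\|s_i-s_j\|^{2\alpha}$, with $\tau>0$ and $0<\alpha<1$.

**(H3)** $\epsilon_i=\epsilon(s_i)$ for a centered stationary Gaussian field whose spectral density satisfies $f(\xi)\ge c_0\tau^2(\varkappa+\|\xi\|)^{-N-2\alpha}$, with $1\le\varkappa\le n^{1/N}$.

A suitably normalized Matérn field of smoothness $\alpha$ and range $1/\varkappa$ satisfies (H2) and (H3). The value $\varkappa=n^{1/N}$ corresponds to the expanding domain of [1], and $\varkappa=1$ to a fixed domain. Assumption (H2) alone also allows a deterministic spatial trend.

The next assumptions are needed only in Theorem 5.

**(H4)** $L=\tau=\varkappa=1$ and $\alpha/N=\beta/d$.

**(H5)** The $X_i$ are independent and uniform on $[0,1]^d$.

**(H6)** $n$ is even, and the $X_i$ are a uniformly random arrangement of $n$ distinct points of $n^{-1/d}\mathbb Z^d$ that can be grouped into adjacent pairs.

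Positive constants $c,C$ depend only on $N,C_0,c_0,\alpha,\beta$ and $d$. In Theorems 1, 2 and 4 they do not depend on $d$, and the proofs apply to covariates in any metric space. Put
$$\delta_i=\min_{j\ne i}\|X_i-X_j\|,\qquad V_n=\tau^2n^{-2\alpha/N}+\frac{L^2}{n}\sum_i\delta_i^{2\beta}.$$
The first term of $V_n$ is the order of the squared kriging error when $r$ is known. The second is the order of the squared nearest neighbour error when the noise is known.

For $1\le m\le n$, define the *$m$-partition* of the sites as follows. With $p=\lceil m^{1/N}\rceil$, cut each axis into intervals of between $p$ and $2p$ points, or keep one block if $p>\min_k n_k$. Each block has at least $m$ sites and diameter at most $C(m/n)^{1/N}$.

The *alternating predictor* is built in three steps.

*Step 1: partners.* Each site selects a nearest neighbour in the covariate. List the sites that select a given site $j$ by increasing $\delta$. Give the first one the partner $j$, and give each later one its predecessor in the list as partner. The partner $i'$ of $i$ satisfies $\|X_i-X_{i'}\|\le2\delta_i$.

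A site is the partner of at most two sites, so a pair $\{i,i'\}$ meets at most four others. Colour the sites greedily with five colours so that sites of the same colour have disjoint pairs. Put $Z_i=Y_i-Y_{i'}$.

*Step 2: batches.* Rank the sites by decreasing $\delta_i$. For $0\le t\le t_0=\lfloor\log_2n\rfloor$, let $\mathcal B_t$ contain those with rank in $[2^t,2^{t+1})$.

*Step 3: spatial correction.* For $t=t_0,\dots,0$, let $\mathcal A_t$ consist of $\mathcal B_t$ and the sites left unserved at stage $t+1$. Separately for each colour, regress the $Z_i$, $i\in\mathcal A_t$, by least squares on the variables $\mathbb I_Q(i)-\mathbb I_Q(i')$, where $Q$ runs over the $n2^{-t}$-partition. Let $\Pi$ be the projection matrix of this regression. Serve each site with $\Pi_{ii}\le1/2$ by
$$\hat Y_i^{\rm alt}=Y_{i'}+\frac1{1-\Pi_{ii}}\sum_{j\ne i}\Pi_{ij}Z_j .\tag{2}$$

At stage $0$ there is one block, so $\Pi=0$ and all remaining sites are served. By the colouring, (2) does not involve $Y_i$. The construction uses none of $L,\tau,\alpha,\beta,\varkappa$. Information reaches site $i$ along chains that alternate between covariate partners and sites in a common spatial block.

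Several ingredients are classical. Differencing between covariate neighbours is used by Yatchew (1997), and leverages enter the distribution-free leave-one-out bounds of Forster and Warmuth (2002). Alternating paths go back to Diliberto and Straus (1951). Chen *et al.* (2024) use such paths, with electrical flows, to complete an additive matrix under arbitrary sampling and independent errors.

As for rates, Stone (1985) treats additive models with independent errors and a joint design density bounded above and below; see Ferrere *et al.* (2026) for recent work on dependent designs. The kriging bounds of Wang *et al.* (2020) have a known or finite-dimensional mean. Datta and Stein (2025) and Huang (2026) ask when a covariate effect can be estimated on a fixed domain. We know of no earlier determination of the prediction risk with nonparametric $r$ for every configuration of covariates, including those for which $r$ cannot be estimated.

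## Risk bounds and asymptotic results

Write $R(\hat Y,r)=n^{-1}\sum_i\mathbb E(\hat Y_i-Y_i)^2$. Suprema over $r$ range over (H1).

**Theorem 1** *Under (H2), for every configuration of covariates,*
$$\sup_rR(\hat Y^{\rm alt},r)\le CV_n .$$

For a fixed noise law, let $\Omega_i=\inf_{\hat Y_i}\sup_r\mathbb E(\hat Y_i-Y_i)^2$ be the minimax risk at site $i$.

**Theorem 2** *Under (H3), for every configuration of covariates and every site $i$,*
$$\inf_{\hat Y}\sup_rR(\hat Y,r)\ge cV_n,\qquad \Omega_i\ge c\big(\tau^2n^{-2\alpha/N}+L^2\delta_i^{2\beta}\big).$$

Thus the optimal error is a sum of two separate nearest neighbour distances. Convex rules must instead pay for the nearest neighbour in the sum of the distances,
$$\Lambda_i=\min_{j\ne i}\big(\tau\|s_i-s_j\|^\alpha+L\|X_i-X_j\|^\beta\big).$$

**Theorem 3** *Under (H3), every convex rule satisfies, for $0<u\le\tau\varkappa^{-\alpha}$,*
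$$\sup_rR(\hat Y,r)\ge c\,u^2\,\frac{\mathrm{Card}\{i:\Lambda_i\ge u\}}n .$$

**Corollary** *Assume (H2) and (H3), with $L=\tau=\varkappa=1$. Let the $X_i$ be random in $[0,1]^d$, and let the pairs $(X_i,X_j)$, $i\ne j$, have densities bounded by a fixed constant. Then*
$$\sup_rR(\hat Y^{\rm alt},r)\le Cn^{-2/\max(N/\alpha,\,d/\beta)}.$$
*For each $\eta>0$ there is $c_\eta>0$ such that, with probability at least $1-\eta$, every convex rule satisfies*
$$\sup_rR(\hat Y,r)\ge c_\eta\,n^{-2/(N/\alpha+d/\beta)}.$$

For example, take exponential covariance in the plane, four covariates and Lipschitz $r$. The two rates are then $n^{-1/2}$ and $n^{-1/4}$.

The results of [1] concern a single site. There the least favourable $r$ can be adapted to the target, and the answer changes. Define $\Omega_i^*$ like $\Omega_i$, with the supremum also taken over all noise laws satisfying (H2).

An *alternating cycle* through $i$ is a sequence of distinct sites $j_0=i,j_1,\dots,j_{2\ell-1}$, with $\ell\ge1$, closed by $j_{2\ell}=i$. Its length is
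$$\sum_{v=0}^{\ell-1}\Big(\tau\|s_{j_{2v}}-s_{j_{2v+1}}\|^\alpha+L\|X_{j_{2v+1}}-X_{j_{2v+2}}\|^\beta\Big).$$
Let $D_i$ be the smallest such length. Restricting to $\ell=1$ gives $\Lambda_i$.

**Theorem 4** *For every configuration of covariates,*
$$\Omega_i^*=D_i^2\qquad\text{and}\qquad\frac1n\sum_i\Omega_i^*\le C(\log n)^2V_n .$$

We say that $U_n$ has *exact order* $a_n$ if both $U_n/a_n$ and $a_n/U_n$ are bounded in probability.

**Theorem 5** *Assume (H2)–(H4) and put $\Delta=n^{-\alpha/N}$. Let $I$ be a uniform random site, independent of the covariates. As $n\to\infty$, the exact orders are as follows.*

| Covariates | $\sqrt{\Omega_I}$ | $\sqrt{\Omega_I^*}$ |
|---|---|---|
| independent uniform (H5) | $\Delta$ | $\Delta\log n$ |
| permuted grid (H6) | $\Delta\log\log n$ | $\Delta\log n$ |

In both designs $V_n$ has order $\Delta^2$, so the logarithm in Theorem 4 cannot be removed.

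The idea behind Theorem 5 is that a single cycle needs about $\log n$ steps to close. Gaussian noise can be averaged over many cycles, which permits spatial steps of doubly exponentially growing size and leaves about $\log\log n$ steps. On a grid each covariate step still costs $\Delta$. Independent covariates contain unusually close pairs, which make these costs summable. Similar mechanisms govern distances in random graphs (Barbour and Reinert (2001), Baroni *et al.* (2017)). We do not know whether $\log\log n$ is the worst factor over all configurations for Gaussian noise.

## Proofs

Fix a smooth $\psi:\mathbb R^N\to[0,1]$ with $\psi(0)=1$ that vanishes outside the open unit ball. Let $\psi_{i,\rho}$ be the vector $(\psi((s_j-s_i)/\rho))_j$. Under (H3) the covariance matrix $\Sigma$ of the noise is invertible, and we set
$$\|g\|_*=(g^\top\Sigma^{-1}g)^{1/2}=\sup_{w\ne0}\frac{|w^\top g|}{\mathrm{Var}(w^\top\epsilon)^{1/2}} .$$

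**Lemma** *Under (H3), $\|\psi_{i,\rho}\|_*\le C/(\tau\rho^\alpha)$ for $0<\rho\le1/\varkappa$.*

*Proof.* We have $\mathrm{Var}(w^\top\epsilon)=\int|\sum_jw_je^{\mathrm i\xi\cdot s_j}|^2f(\xi)\,d\xi$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\|\psi_{i,\rho}\|_*^2\le C\int\frac{\rho^{2N}|\hat\psi(\rho\xi)|^2}{f(\xi)}\,d\xi\le\frac C{\tau^2\rho^{2\alpha}}\int|\hat\psi(\xi)|^2(1+\|\xi\|)^{N+2\alpha}d\xi .\qquad\square$$

### Proof of Theorem 1

At stage $t$ there are at most $2^t$ blocks, so $\operatorname{tr}\Pi\le2^t$. Fewer than $2^{t+1}$ sites of each colour remain unserved, and hence
$$|\mathcal A_t|\le2^t+5\cdot2^{t+2}=21\cdot2^t .\tag{3}$$
We have $\mathcal A_{t_0}=\mathcal B_{t_0}$. For $t<t_0$, the batch $\mathcal B_t$ has exactly $2^t$ sites, and their values of $\delta$ are at least those in $\mathcal A_t\setminus\mathcal B_t$. Therefore
$$\sum_{i\in\mathcal A_t}\delta_i^{2\beta}\le21\sum_{i\in\mathcal B_t}\delta_i^{2\beta}.\tag{4}$$

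Choose a representative site in each block of stage $t$, and let $[i]$ represent the block of $i$. The vector $z_i=\epsilon_{[i]}-\epsilon_{[i']}$ lies in the range of $\Pi$. By (H1) and (H2),
$$\mathbb E(Z_i-z_i)^2\le8L^2\delta_i^{2\beta}+C\tau^22^{-2t\alpha/N}.$$
At a served site,
$$Y_i-\hat Y_i^{\rm alt}=\frac{((\mathrm{Id}-\Pi)(Z-z))_i}{1-\Pi_{ii}} .$$
Since $\mathrm{Id}-\Pi$ is a contraction, the squared errors at stage $t$ sum to at most $4\sum_{i\in\mathcal A_t}(Z_i-z_i)^2$. By (3) and (4),
$$nR(\hat Y^{\rm alt},r)\le672L^2\sum_i\delta_i^{2\beta}+C\tau^2\sum_{t\le t_0}2^{t(1-2\alpha/N)} .$$
The last sum is at most $Cn^{1-2\alpha/N}$, because $2\alpha<N$. $\square$

### Proof of Theorem 2

Take independent uniform signs $\zeta_j$, independent of the noise, and set
$$r(x)=\frac L2\sum_j\zeta_j\big(\delta_j/2-\|x-X_j\|\big)_+^\beta .$$
Each bump has Hölder constant one, and at most one is nonzero at any point. Thus (H1) holds, and $r(X_j)=\frac L2\zeta_j(\delta_j/2)^\beta$.

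Any predictor of $Y_i$ is a function of $(\zeta_j,\epsilon_j)_{j\ne i}$. Its risk, averaged over the signs, is at least the conditional variance of $Y_i$ given these variables, which is
$$\frac{L^2}4(\delta_i/2)^{2\beta}+\frac1{(\Sigma^{-1})_{ii}} .$$
For $\rho=cn^{-1/N}$ with $c$ small, $\psi_{i,\rho}$ is the coordinate vector $e_i$. The Lemma gives $(\Sigma^{-1})_{ii}\le C\tau^{-2}n^{2\alpha/N}$. This proves the bound on $\Omega_i$. The same prior serves all sites, so averaging over $i$ proves the other bound. $\square$

### Proof of Theorem 3 and of the Corollary

Put $\rho=(u/2\tau)^{1/\alpha}$ and $h=(u/2L)^{1/\beta}$. Cut $\mathbb R^d$ by a uniformly shifted grid into cubes of side $a=h/(2\sqrt d)$, carrying independent uniform signs $\zeta_Q$. On the cube $Q$ let
$$r(x)=\frac L2\zeta_Q\min\{\mathrm{dist}(x,Q^c),a/4\}^\beta .$$
As above, (H1) holds. Since the noise is centered, the risk at $i$ is the sum of a noise term and a term due to $r$. If $\Lambda_i\ge u$, one of two cases occurs.

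* Weight at least $1/2$ lies on sites with $\|s_i-s_j\|\ge\rho$. Then $1-\sum_jw_{ij}\psi_{i,\rho}(j)\ge1/2$, and the Lemma gives $\mathrm{Var}(\epsilon_i-\sum_jw_{ij}\epsilon_j)\ge cu^2$.
* Weight at least $1/2$ lies on sites with $\|X_i-X_j\|\ge h$. These covariates are outside the cube $Q$ containing $X_i$. With probability $2^{-d}$ we have $\mathrm{dist}(X_i,Q^c)\ge a/4$. The coefficient of $\zeta_Q$ in $r(X_i)-\sum_jw_{ij}r(X_j)$ is then at least $\frac L4(a/4)^\beta\ge cu$.

In both cases the risk at $i$, averaged over $r$, is at least $cu^2$. Summing over $i$ proves Theorem 3.

In the Corollary, the open balls $B(X_i,\delta_i/2)$ are disjoint and lie in a fixed bounded set, so $\sum_i\delta_i^d\le C$. Using Jensen's inequality when $2\beta\le d$, and $\delta_i\le\sqrt d$ otherwise, we get
$$n^{-1}\sum_i\delta_i^{2\beta}\le Cn^{-\min(1,2\beta/d)}.\tag{5}$$
Since $2\alpha/N<1$, Theorem 1 gives the upper bound.

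The density bound gives $\mathbb P(\Lambda_i<u)=O(nu^{N/\alpha+d/\beta})$. Take $u$ to be a small multiple of $n^{-1/(N/\alpha+d/\beta)}$. By Markov's inequality, with probability at least $1-\eta$, at least half the sites have $\Lambda_i\ge u$. Theorem 3 concludes. $\square$

### Proof of Theorem 4

Given an alternating cycle, predict $Y_i$ by $Y_{j_1}-Y_{j_2}+\dots+Y_{j_{2\ell-1}}$. The error is
$$\sum_{v<\ell}\big(\epsilon_{j_{2v}}-\epsilon_{j_{2v+1}}\big)+\sum_{v<\ell}\big(r(X_{j_{2v+2}})-r(X_{j_{2v+1}})\big).$$
Minkowski's inequality gives $\Omega_i^*\le D_i^2$.

For the converse, form a graph with two copies $j^S,j^X$ of every site. Join $j^S$ to $l^S$ with length $\tau\|s_j-s_l\|^\alpha$, and $j^X$ to $l^X$ with length $L\|X_j-X_l\|^\beta$. For $j\ne i$, join $j^S$ to $j^X$ with length zero. Let $D(\cdot)$ be the distance from $i^S$. By the triangle inequality, a shortest path to $i^X$ with the fewest edges traces an alternating cycle. So $D(i^X)=D_i$.

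Set $\epsilon_j=-D(j^S)$ and $r(x)=\min_j\{D(j^X)+L\|x-X_j\|^\beta\}$. These satisfy (H2) and (H1), and $r(X_j)=D(j^X)$. Hence $Y_j=0$ for $j\ne i$, while $Y_i=D_i$. The pair $(-r,-\epsilon)$ gives the same data and the opposite target. Thus $\Omega_i^*\ge D_i^2$.

For the average bound we use the classical Moore argument: a multigraph with $v\le n$ vertices and at least $2v$ edges has a cycle with at most $2\log_2n+2$ edges. Loops and double edges count as cycles. Indeed, repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree three. If that graph has no cycle with at most $2p$ edges, a ball of radius $p$ contains more than $2^p$ vertices.

Now rerun Step 3 with a different serving rule. For each colour, regard the blocks as vertices and the pairs $\{i,i'\}$, $i\in\mathcal A_t$, as edges. Serve $i$ if its edge lies on a cycle with at most $2\log_2n+2$ edges. Fewer than $2^{t+1}$ sites per colour remain, and none remains at stage $0$. So (3) still holds.

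The pairs on such a cycle are disjoint, so they form an alternating cycle through $i$. Writing $\delta_{(p)}$ for the $p$-th largest $\delta_j$, a site served at stage $t$ has
$$D_i\le C\log n\,\big(L\delta_{(2^t)}^\beta+\tau2^{-t\alpha/N}\big).$$
Square and sum, using (3) and $\sum_t2^t\delta_{(2^t)}^{2\beta}\le2\sum_j\delta_j^{2\beta}$. $\square$

### Proof of Theorem 5

Put $\gamma=2\alpha/N=2\beta/d<1$ and take $n$ large.

**(a) The order of $\Omega_I^*$.** In both designs $V_n\le C\Delta^2$, by (5) or because $\delta_j=n^{-1/d}$. Theorem 4 and Markov's inequality give the upper bound.

For the lower bound, fix $i$. For $\lambda\ge1$ let
$$\Phi=\max_j\sum_{l\ne j}\exp\big(-\lambda\|s_j-s_l\|^\alpha/\Delta\big).$$
Since $\|s_j-s_l\|^\alpha/\Delta\ge c\|j-l\|^\alpha$, we have $\Phi\to0$ as $\lambda\to\infty$, uniformly in $n$. Also, for $\ell\le n/4$ disjoint pairs $\{j,l\}$,
$$\mathbb E\prod\exp\big(-\lambda\|X_j-X_l\|^\beta/\Delta\big)\le(C/n)^\ell .$$
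To see this, reveal the covariates successively. Each is conditionally uniform on the cube or on at least $n/2$ grid points.

In an alternating cycle through $i$ there are at most $n^{\ell-1}$ choices of $j_2,j_4,\dots,j_{2\ell-2}$. Summing over the sites with odd index, we get, for a large fixed $\lambda$,
$$\mathbb E\sum_{\text{cycles with }\ell\le n/4}e^{-\lambda\,\mathrm{length}/\Delta}\le\frac1n\sum_{\ell\ge1}(C\Phi)^\ell\le\frac1n .$$
Cycles with $\ell>n/4$ have length at least $cn\Delta$. Hence $\mathbb P\big(D_i\le\Delta\log n/(2\lambda)\big)\le n^{-1/2}$.

**(b) The order of $\Omega_I$ under (H5).** Theorem 2 gives the lower bound. We prove the upper bound at every fixed site $i$.

Let $W$ be the smallest distance between two independent uniform samples of sizes $M$ and $M'$. Cut $[0,1]^d$ into $K^d$ equal cubes. The $MM'$ events that a given cross pair shares a cube are pairwise independent. Chebyshev's inequality gives $\mathbb P(W>\sqrt d/K)\le K^d/(MM')$. As $2\beta<d$, integration yields
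$$\mathbb EW^{2\beta}\le C(MM')^{-\gamma}.\tag{6}$$

Let $J=\lfloor\log_{64}n^{1/N}\rfloor$ and $G=64^2$. For $0\le v\le2J$, let $F_v$ be the set of sites other than $i$ whose first coordinate is $2^v$ modulo $2^{v+1}$. These sets are disjoint, and $|F_v|\ge cn2^{-v}$.

For each site $j$ and $1\le t\le J$, fix $G$ disjoint groups of $8^t$ sites of $F_{2t-1}$ within distance $C32^tn^{-1/N}$ of $s_j$. They exist along the row of $j$, since $32^J=o(n_1)$. Let $l_g$ in group $g$ and $l'_g\in F_{2t}$ minimize $\|X_{l_g}-X_{l'_g}\|$. Define $\hat\epsilon_{J+1}=0$ and
$$\hat\epsilon_t(j)=\frac1G\sum_{g=1}^G\big(Y_{l_g}-Y_{l'_g}+\hat\epsilon_{t+1}(l'_g)\big).$$
By induction, $|\hat\epsilon_t(j)-\epsilon_j-\eta_t(j)|\le b_t(j)$ for all $r$ satisfying (H1), where $\eta_{J+1}=-\epsilon$, $b_{J+1}=0$ and
$$\eta_t(j)=\frac1G\sum_g\big(\epsilon_{l_g}-\epsilon_j+\eta_{t+1}(l'_g)\big),\qquad b_t(j)=\frac1G\sum_g\big(\|X_{l_g}-X_{l'_g}\|^\beta+b_{t+1}(l'_g)\big).$$

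Let $\|\cdot\|_2$ be the $L^2$ norm over both covariates and noise. The arrays $\eta_{t+1}$ and $b_{t+1}$ involve only the noise and the covariates in $F_v$, $v>2t$. They are therefore independent of the $l'_g$. Since $8^t|F_{2t}|\ge cn2^t$, (6) gives
$$\max_j\|b_1(j)\|_2\le C\sum_{t\ge1}(n2^t)^{-\gamma/2}\le C\Delta .$$

Given the noise and the covariates in $F_v$, $v\ge2t$, the $l'_g$ are independent with a common law $\nu_t$. This law depends only on the covariates in $F_{2t}$, and not on $j$. Put
$$\mu_t=\sum_a\nu_t(a)\eta_{t+1}(a),\qquad\mu_{J+1}=-\epsilon_i,\qquad\sigma_t=\max_j\|\eta_t(j)-\mu_t\|_2 .$$
The average $G^{-1}\sum_g\eta_{t+1}(l'_g)$ has conditional mean $\mu_t$ and conditional variance at most $G^{-1}\sum_a\nu_t(a)(\eta_{t+1}(a)-\mu_{t+1})^2$. Since $\nu_t$ is independent of $(\eta_{t+1},\mu_{t+1})$, (H2) gives
$$\sigma_t\le C32^t\Delta+\sigma_{t+1}/64,\qquad\sigma_{J+1}\le C .$$
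Therefore $\sigma_1\le C\Delta+C64^{-J}\le C\Delta$.

Finally, let $a\in F_0$ have the covariate closest to $X_i$, and predict $Y_i$ by $Y_a+\hat\epsilon_1(i)-\hat\epsilon_1(a)$. For all $r$ simultaneously, the absolute error is at most
$$\|X_a-X_i\|^\beta+b_1(i)+b_1(a)+|\eta_1(i)-\eta_1(a)| .$$
As $a$ is independent of $(b_1,\eta_1,\mu_1)$, this has $L^2$ norm at most $C\Delta$. Markov's inequality concludes.

**(c) The upper bound on $\Omega_I$ under (H6).** The adjacent pairs of covariates induce a uniformly random perfect matching $\phi$ of the sites. We also write $\phi$ for its permutation matrix.

Fix $\lambda\in(1,1/\gamma)$ and a constant $m_1\ge2$. Let $m_{t+1}=\min(m_t^\lambda,n)$, and let $J$ be the first index with $m_J=n$. Then $J\le C\log\log n$. Let $Q_t$ average over the blocks of the $m_t$-partition. Put $W_1=\mathrm{Id}$, $W_{t+1}=W_tQ_t\phi$ and
$$U=\sum_{t<J}W_tQ_t(\mathrm{Id}-\phi),\qquad A=(\mathrm{Id}-\phi)(\mathrm{Id}-U).$$
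The matrices $Q_t$, $\phi$ and $W_t$ are contractions in the Euclidean and supremum norms. Telescoping gives $U+\sum_{t\le J}W_t(\mathrm{Id}-Q_t)=\mathrm{Id}-Q_J$. Since $Q_J$ is the global mean,
$$A=(\mathrm{Id}-\phi)\sum_{t\le J}W_t(\mathrm{Id}-Q_t).\tag{7}$$

For $\mathbf r=(r(X_j))_j$ we have $\|(\mathrm{Id}-\phi)\mathbf r\|_\infty\le\Delta$. The definition of $A$ then gives $\|A\mathbf r\|_\infty\le2J\Delta$.

For the noise, write $|y|^2=n^{-1}\sum_jy_j^2$. If $y$ is fixed with zero sum, then $\mathbb Ey_{\phi(j)}^2\le2|y|^2$ and, for $j\ne l$,
$$\mathbb Ey_{\phi(j)}y_{\phi(l)}=\frac{y_jy_l}{n-1}+\frac{(y_j+y_l)^2-\sum_{a\ne j,l}y_a^2}{(n-1)(n-3)}\le\frac Cn(y_j^2+y_l^2).$$
Summing within blocks gives $\mathbb E|Q_t\phi y|^2\le C|y|^2/m_t$.

The vector $(\mathrm{Id}-Q_t)\epsilon$ has zero sum, is independent of $\phi$, and has mean square at most $C\Delta^2m_t^\gamma$. In each term $t\ge2$ of (7), apply the preceding bound to the last factor $Q_{t-1}\phi$ of $W_t$. This gives
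$$\big(\mathbb E|A\epsilon|^2\big)^{1/2}\le C\Delta\Big(m_1^{\gamma/2}+\sum_{t=2}^Jm_{t-1}^{(\lambda\gamma-1)/2}\Big)\le Cm_1^{\gamma/2}\Delta .$$

It remains to remove $Y_i$ from its own prediction. Since $Q_t$ has rank at most $n/m_t$, the Frobenius norm of $(\mathrm{Id}-\phi)U$ is at most $4\sum_{t<J}\sqrt{n/m_t}\le C\sqrt{n/m_1}$. The diagonal of $\mathrm{Id}-\phi$ equals one. Thus $A_{ii}\ge1/2$ at all but $Cn/m_1$ sites.

When $A_{ii}\ge1/2$, the expression $Y_i-(AY)_i/A_{ii}$ does not involve $Y_i$ and is a predictor. It gives
$$\Omega_i\le32J^2\Delta^2+8\,\mathbb E\big[(A\epsilon)_i^2\mid X\big].$$
Markov's inequality proves the claim, since $m_1$ can be arbitrarily large.

**(d) The lower bound on $\Omega_I$ under (H6).** Fix $i$ and let $J=\lfloor c_1\log\log n\rfloor$. A ball of radius $(J\Delta)^{1/\beta}$, which we call a *covariate ball*, contains at most $q=\lceil CJ^{d/\beta}\rceil$ grid points. With large constants $C_1,C_2$, define $M_0=1$ and
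$$R_t=(C_12^tJqM_{t-1})^{1/\alpha},\qquad M_t=C_2R_t^NqM_{t-1},\qquad\rho_t=R_tn^{-1/N}.$$
For $t\le J$ we have $\log M_t\le C(J+\log M_{t-1})$. Hence $M:=M_J=n^{o(1)}$ if $c_1$ is small, and in particular $\rho_t\le1$.

We grow a family of sites from $i$, the only *source* of generation $0$. For $1\le t\le J$:

* The children of a source $l$ of generation $t-1$ are the other sites whose covariates lie in the covariate ball around $X_l$. They are the *centres* of generation $t$.
* The children of a centre $a$ of generation $t$ are the other sites within distance $\rho_t$ of $s_a$. They are the *sources* of generation $t$.

Generation $t$ has at most $qM_{t-1}$ centres and $M_t$ sources.

With probability tending to one, no site is produced twice. To see this, reveal the bijection between sites and grid points as it is needed. Each step reveals the covariate of a source or the site of a centre, uniformly among at least $n/2$ possibilities. Declare failure if the ball around the revealed element contains an element already met. There are at most $CJM$ steps, at most $CJM$ elements are met, and each ball has at most $M$ elements. The probability of failure is therefore at most $CJ^2M^3/n\to0$.

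Suppose there is no failure. Give heights to the sites, starting with $u_i=J\Delta$:

* a centre $a$ with parent $l$ has $u_a=(u_l-\|X_a-X_l\|^\beta)_+$;
* a source $l$ of generation $t$ with parent $a$ has $u_l=u_a\psi_{a,\rho_t}(l)$;
* every other site has height zero.

Distinct grid points satisfy $\|X_a-X_l\|^\beta\ge\Delta$. So the heights in generation $t$ are at most $(J-t)\Delta$, and they vanish in generation $J$. Set
$$r(x)=\max_{l\text{ source}}\big(u_l-\|x-X_l\|^\beta\big)_+,\qquad g=\sum_{t=1}^J\ \sum_{a\text{ centre of generation }t}u_a\psi_{a,\rho_t}.$$
The function $r$ satisfies (H1). In either formula, the term attached to a site vanishes at all sites other than that site and its children. Since no site is repeated, $r(X_j)=u_j=g_j$ for $j\ne i$, whereas $r(X_i)=J\Delta$ and $g_i=0$. By the Lemma, if $C_1$ is large,
$$\|g\|_*\le C\sum_{t=1}^JqM_{t-1}JR_t^{-\alpha}\le1 .$$

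The response vector is $\epsilon$ under the regression function $0$, and $\epsilon+g+J\Delta e_i$ under $r$. By Pinsker's inequality, the laws of $\epsilon$ and $\epsilon+g$ are at total variation distance at most $1/2$. For any predictor put $F(y)=\hat Y_i(y)-y_i$. Its errors in the two models are $F(\epsilon)$ and $F(\epsilon+g)-J\Delta$, and
$$\mathbb P\big(|F(\epsilon)|\ge J\Delta/2\big)+\mathbb P\big(|F(\epsilon+g)-J\Delta|\ge J\Delta/2\big)\ge\tfrac12 .$$
Hence $\Omega_i\ge J^2\Delta^2/16$ with probability tending to one, uniformly in $i$. $\square$

## Bibliographie

[1] Ahmed, M.S., Attouch, M.K., Dabo-Niang, S. and Diop, A. *Estimation nonparamétrique de la fonction de régression par la méthode des k-plus proches voisins pour données spatiales.*

[2] Ahmed, M.S., N'diaye, M., Attouch, M.K. and Dabo-Niang, S. (2018). *k-nearest neighbors prediction and classification for spatial data.* arXiv:1806.00385.

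[3] Barbour, A.D. and Reinert, G. (2001). *Small worlds.* Random Structures and Algorithms, **19**, 54–74.

[4] Baroni, E., van der Hofstad, R. and Komjáthy, J. (2017). *Nonuniversality of weighted random graphs with infinite variance degree.* Journal of Applied Probability, **54**, 146–164.

[5] Chen, Y., Xi, X. and Yu, C.L. (2024). *Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows.* arXiv:2409.03980.

[6] Dabo-Niang, S., Ternynck, C. and Yao, A.-F. (2016). *Nonparametric prediction of spatial multivariate data.* Journal of Nonparametric Statistics, **28**, 428–458.

[7] Datta, A. and Stein, M.L. (2025). *Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding.* arXiv:2506.09267.

[8] Diliberto, S.P. and Straus, E.G. (1951). *On the approximation of a function of several variables by the sum of functions of fewer variables.* Pacific Journal of Mathematics, **1**, 195–210.

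[9] Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). *Minimax additive regression under unknown dependent designs.* arXiv:2609.39212.

[10] Forster, J. and Warmuth, M.K. (2002). *Relative expected instantaneous loss bounds.* Journal of Computer and System Sciences, **64**, 76–102.

[11] Huang, X. (2026). *The spatial confounding endgame: resolution, roughness, and the limits of effect estimation.* arXiv:2611.38577.

[12] Stone, C.J. (1985). *Additive regression and other nonparametric models.* Annals of Statistics, **13**, 689–705.

[13] Wang, W., Tuo, R. and Wu, C.F.J. (2020). *On prediction properties of kriging: uniform error bounds and robustness.* Journal of the American Statistical Association, **115**, 920–930.

[14] Yatchew, A. (1997). *An elementary estimator of the partial linear model.* Economics Letters, **57**, 135–143.
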